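# HOW FAR FROM OPTIMAL CAN A LOCALLY OPTIMAL ELECTRICITY OFFER BE?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anderson and Xu [*SIAM J. Control Optim.*, 41 (2002), pp. 1212–1228] gave necessary conditions and sufficient conditions for a generator's offer curve to be locally optimal. In this paper, we determine how much such conditions can say about global optimality. We consider an uncontracted generator with convex costs, a price cap that does not bind, and a demand shock with a continuous density. The supply of the other generators is random, and its slope at each price is known up to a factor $\kappa$. When this supply is convex in price, we prove that every offer satisfying the first order conditions is within a factor
$$1+\frac{(\kappa-1)^4}{16\kappa(\kappa+1)^2}$$
of the optimal expected profit. We construct examples showing that no necessary condition which inspects the market only near the offer, of whatever order, gives a smaller factor. More generally, we find the exact factor when the inverse of the competing supply is $\rho$-concave, $0\le\rho\le1$. For every $\rho<0$, the factor is infinite, even if $\kappa=1$.

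**Key words.** electricity markets, optimal offer, local optimality, global optimality, locality gap

**AMS subject classifications.** 90C46, 90C26, 49K30

## 1. Introduction

A generator selling into an electricity pool submits a monotonic curve in the (quantity, price) plane. It is dispatched where this curve meets the residual demand curve, which it does not know in advance. Anderson and Philpott [1] expressed the expected profit as a line integral along the offer and derived first order conditions for optimality. Anderson and Xu [3] added second order conditions on horizontal and vertical sections, and they gave sufficient conditions for a local optimum. Their closing example has two local optima with different profits. This raises the question of how much a generator can lose by using an offer that passes all their tests, and whether better tests would reduce the loss.

Global optimality is understood in some special cases. When the only uncertainty is a shift in demand, suitable curvature assumptions give a single offer that is best for every outcome; see Klemperer and Meyer [11] and Anderson and Philpott [2]. For the related problem of choosing a monotone allocation, Toikka [12] characterizes global optima under concavity, and Augias [6] does so under a weaker ordering condition. Araujo, Parra, and Vieira [4] give dual certificates for certain problems without single crossing. All of these results concern exact optimality. As we shall see, once the *slope* of residual demand is uncertain, a local optimum need not be global even if every residual demand curve is a straight line.

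We therefore ask for the worst ratio between the global optimum and a local one. In the study of local search, this is called the locality gap [5], and bounds of this kind for stationary points are known in submodular maximization [9]. We are not aware of an earlier bound for offer curves.

We describe a market by two numbers. The first, $\kappa\ge1$, bounds the ratio of any two possible slopes of the competing supply *at the same price*. The second, $\rho\le1$, measures curvature on the scale of $\rho$-concavity familiar from Caplin and Nalebuff [7]. The case $\rho=1$ includes affine supply functions. The case $\rho=0$ allows the competitors' price to rise exponentially with their output, and it corresponds to the inverse log-concavity used in [2]. Apart from continuity and a support condition, the density of demand is arbitrary.

We find the locality gap for all values of these parameters. In section 2, we formulate the problem and define a constant $\Lambda_\rho(\kappa)$ for $0\le\rho\le1$. In section 3, we show that the first order conditions alone guarantee the fraction $1/\Lambda_\rho(\kappa)$ of the optimal profit. The loss is only of fourth order in $\kappa-1$. For instance, if $\rho=1$ and slopes are known to within a factor of two, then the guarantee is $288/289$. In section 4, we construct two markets that agree near a given offer. The offer is globally optimal in one of them and falls short by a factor arbitrarily close to $\Lambda_\rho(\kappa)$ in the other. Thus neither the additional conditions of [3] nor any further local necessary condition can improve the guarantee. We also show that there is no guarantee at all when $\rho<0$. In section 5, we work through an example.

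## 2. Problem formulation and fundamentals

The generator has capacity $q_M>0$, and prices lie in $[0,p_M]$. Its profit from dispatch at $(q,p)$ is
$$R(q,p)=pq-C(q),$$
where $C$ is convex, nondecreasing, and continuously differentiable, with $C(0)=0$. We do not include hedging contracts.

The behavior of the other participants is described by a random *regime* $\theta$ in a compact metric space, which may be finite. In regime $\theta$, the residual demand is $a-S_\theta(p)$. Here $S_\theta$ is the competing supply less any price-dependent demand, and the shock $a$ has conditional density $f_\theta$ and distribution function $F_\theta$. We call the pair $(\theta,a)$ a *scenario*. The following is assumed throughout.

*Assumption* 1. The functions $f_\theta(a)$, $S_\theta(p)$, and $S'_\theta(p)$ are jointly continuous in their arguments, $S'_\theta>0$, and $f_\theta$ vanishes outside $[S_\theta(0),S_\theta(p_M)]$.

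The market distribution function of [1] is then $\psi(q,p)=\mathbb E\,F_\theta(q+S_\theta(p))$. It equals $1$ on the line $p=p_M$, so prolonging an offer along this line does not change its value. We therefore take an *offer* to be a monotonic continuous curve from $(0,0)$ to $(q_M,p_M)$. We parametrize it by $t=q+p$ and write
$$\mathbf s(t)=(x(t),y(t)),\qquad 0\le t\le T=q_M+p_M.$$
Thus $x',y'\ge0$ and $x'+y'=1$ almost everywhere. The function
$$A_\theta(t)=x(t)+S_\theta(y(t))$$
is Lipschitz and strictly increasing, and the scenario $(\theta,a)$ is dispatched at the point where $A_\theta(t)=a$. The expected profit is
$$v(\mathbf s)=\int_{\mathbf s}R\,d\psi=\mathbb E\int_0^T R(\mathbf s(t))f_\theta(A_\theta(t))A'_\theta(t)\,dt.$$
We write $v^*$ for its supremum. An offer is *locally optimal* if no offer uniformly close enough to it has a larger value.

For $\rho\le1$ and $\kappa\ge1$, let $\mathcal M(\rho,\kappa)$ be the class of markets in which, for all regimes $\theta,\theta'$,
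$$p^{1-\rho}S'_\theta(p)\ \text{ is nondecreasing on }(0,p_M],\tag{1}$$
$$S'_\theta(p)\le\kappa S'_{\theta'}(p)\quad\text{for all }p.\tag{2}$$
Condition (1) says that $S_\theta^{-1}$ is $\rho$-concave, which means concave if $\rho=1$ and log-concave if $\rho=0$. It becomes weaker as $\rho$ decreases.

Following [1, 3], we set $Z=R_q\psi_p-R_p\psi_q$ and $w(t)=\int_0^tZ(\mathbf s(\tau))\,d\tau$. In our model,
$$Z(q,p)=\mathbb E\big[f_\theta(q+S_\theta(p))\,\zeta_\theta(q,p)\big],\qquad \zeta_\theta(q,p)=(p-C'(q))S'_\theta(p)-q.\tag{3}$$
A scenario with $\zeta>0$ would benefit from a slightly larger dispatch, and one with $\zeta<0$ from a slightly smaller dispatch.

We call $\mathbf s$ *stationary* if there is a constant $w_0$ such that $\mathbf s$ is vertical on every interval where $w>w_0$ and horizontal on every interval where $w<w_0$. These are the first order conditions of [1] and [3, Theorem 4], written without assuming that there are finitely many sections. For completeness, we derive them in this form.

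**Lemma 1.** *Every locally optimal offer is stationary.*

*Proof.* Let $\tilde{\mathbf s}=(\tilde x,\tilde y)$ be any offer, and let $\mathbf s_\epsilon=(1-\epsilon)\mathbf s+\epsilon\tilde{\mathbf s}$. Green's theorem, as in [3, equation (1)], gives
$$v(\mathbf s_\epsilon)-v(\mathbf s)=\int_0^T\int_{x(t)}^{x(t)+\epsilon(\tilde x(t)-x(t))}Z(q,t-q)\,dq\,dt.$$
Dividing by $\epsilon$, letting $\epsilon\downarrow0$, and integrating by parts, we obtain
$$\int_0^T(w-w_0)(\tilde x'-x')\,dt\ge0$$
for every constant $w_0$. Choose $w_0$ so that $\{w<w_0\}$ has measure at most $q_M$ and $\{w\le w_0\}$ has measure at least $q_M$. There is then an offer with $\tilde x'=1$ on $\{w<w_0\}$ and $\tilde x'=0$ on $\{w>w_0\}$. For this offer the integrand is nonpositive, so $x'=\tilde x'$ almost everywhere on both sets. □

We now define the constant in our bounds. Fix $0\le\rho\le1$, and put
$$g(\eta)=\frac{\eta^\rho-1}{\rho},\qquad \phi(z)=(1-\rho z)_+^{1/\rho},$$
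with $g(\eta)=\log\eta$ and $\phi(z)=e^{-z}$ when $\rho=0$. The function $\phi$ is convex and nonincreasing, and $\phi(-g(\eta))=\eta$. For $\lambda>0$, the equation $g(\eta)+\lambda(\xi-1)=0$ describes a demand curve through $(\xi,\eta)=(1,1)$ with slope $-\lambda$ there. The revenue $\xi\eta$ along it, in terms of quantity and of price, respectively, is
$$U_\lambda(\xi)=\xi\,\phi(\lambda(\xi-1)),\qquad V_\lambda(\eta)=\eta\,(1-g(\eta)/\lambda),$$
where $V_\lambda(0)=0$. Define
$$\Lambda_\rho(\kappa)=\max_{0\le\alpha,\,\xi\le1}\Big\{(1-\alpha)U_{\lambda(\alpha)}(\xi)+\alpha U_{\kappa\lambda(\alpha)}(\xi)\Big\},\qquad \lambda(\alpha)=1-\alpha+\frac\alpha\kappa.\tag{4}$$
Taking $\xi=1$ shows that $\Lambda_\rho(\kappa)\ge1$. We will also use the Kantorovich constant $K(\kappa)=(1+\kappa)^2/(4\kappa)$.

The following properties are checked by differentiation.

- **(P1)** $U_\lambda$ is log-concave, $U_\lambda(1)=1$, and $U_\lambda'(1)=1-\lambda$. Hence it is nondecreasing on $[0,1]$ if $\lambda\le1$ and nonincreasing on $[1,\infty)$ if $\lambda\ge1$. Also, $U_\lambda(\xi)$ is convex in $\lambda$.
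- **(P2)** $V_\lambda$ is concave, and $V_\lambda(\eta)\le1+(1-1/\lambda)(\eta-1)$, with equality at $\eta=1$. It is nondecreasing on $[0,1]$ if $\lambda\ge1$.
- **(P3)** $U_\lambda$ and $V_\lambda$ have the same maximum,
$$H(\lambda)=\frac1\lambda\left(\frac{1+\rho\lambda}{1+\rho}\right)^{1+1/\rho},$$
which is read as $e^{\lambda-1}/\lambda$ when $\rho=0$. We have $H(1)=1$ and $d\log H/d\log\lambda=(\lambda-1)/(1+\rho\lambda)$.

**Lemma 2.** *Let $0\le\rho\le1$ and $K=K(\kappa)$. Then*
$$H(1/K)\le H(K)\le\Lambda_\rho(\kappa).\tag{5}$$
*Moreover,*
$$\Lambda_1(\kappa)=K(K(\kappa))=1+\frac{(\kappa-1)^4}{16\kappa(\kappa+1)^2},\tag{6}$$
*and, as $\kappa\downarrow1$,*
$$\Lambda_\rho(\kappa)=1+\frac{(\kappa-1)^4}{32(1+\rho)}+O((\kappa-1)^5).\tag{7}$$

*Proof.* For $M\ge1$, the derivative of $\log H(M)-\log H(1/M)$ with respect to $\log M$ is
$$(M-1)\left(\frac1{1+\rho M}-\frac1{M+\rho}\right)\ge0.$$
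This gives the first inequality in (5).

The mean of the two slopes in (4), with weights $1-\alpha$ and $\alpha$, is
$$M(\alpha)=1+\alpha(1-\alpha)(\kappa-1)^2/\kappa,$$
which ranges over $[1,K]$. By convexity in $\lambda$, the expression in braces is at least $U_{M(\alpha)}(\xi)$, and the maximum of this over $\xi\in[0,1]$ is $H(M(\alpha))$. This completes (5). When $\rho=1$ and $\xi\le1$, $U_\lambda(\xi)$ is affine in $\lambda$. Hence $\Lambda_1(\kappa)=H(K)$, which is (6).

Finally, put $\delta=\kappa-1$ and $\xi=1-z$. Expansion about $\lambda=1$ shows that the expression in braces equals
$$U_1(1-z)+(M(\alpha)-1)z+O(\delta^2z^2),$$
uniformly in $\alpha$ and $z$. Since $U_1(1-z)\le(1-z)e^z\le1-z^2/2$, any maximizer has $z=O(\delta^2)$. Using $U_1(1-z)=1-(1+\rho)z^2/2+O(z^3)$, we find that the maximum is $1+(K-1)^2/(2(1+\rho))+O(\delta^6)$. This gives (7). □

## 3. An upper bound

In this section, we fix a market in $\mathcal M(\rho,\kappa)$ with $0\le\rho\le1$, and we write $\Lambda=\Lambda_\rho(\kappa)$.

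**Theorem 3.** *Let $0\le\rho\le1$ and $\kappa\ge1$. In every market in $\mathcal M(\rho,\kappa)$, every stationary offer $\mathbf s$ satisfies*
$$v^*\le\Lambda_\rho(\kappa)\,v(\mathbf s).$$

The idea of the proof is that stationarity pairs scenarios that want more dispatch with scenarios that want less. A competing offer is also monotonic, and so it can help one member of a pair only at the expense of the other. We will show that the net gain is largest when the two residual demand curves cross at the dispatch point. We begin with the inequalities needed in that case.

**Lemma 4.** *Suppose that $0<\lambda_1<1<\lambda_2\le\kappa\lambda_1$ and $1\le k\le\kappa$. Then, for $\xi,\eta\in[0,1]$,*
$$\frac{U_{\lambda_1}(\xi)-\Lambda}{1-\lambda_1}+k\,\frac{U_{\lambda_2}(\xi)-\Lambda}{\lambda_2-1}\le0,\tag{8}$$
$$\frac{V_{\lambda_1}(\eta)-\Lambda}{1-\lambda_1}+k\,\frac{V_{\lambda_2}(\eta)-\Lambda}{\lambda_2-1}\le0.\tag{9}$$

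*Proof.* The first term in (8) is nonpositive by (P1). We may therefore assume that the second is positive and raise $k$ to $\kappa$. The function $\lambda\mapsto U_\lambda(\xi)-\Lambda$ is convex and is nonpositive at $1$, so its quotient by $\lambda-1$ is nondecreasing for $\lambda>1$. Hence we may also raise $\lambda_2$ to $\kappa\lambda_1$. Now $\lambda_1=\lambda(\alpha)$ for some $\alpha\in(0,1)$, and
$$1-\lambda_1=\alpha(\kappa-1)/\kappa,\qquad \kappa\lambda_1-1=(1-\alpha)(\kappa-1).$$
The two coefficients in (8) are thus in the ratio $(1-\alpha):\alpha$, and (8) follows from (4).

The second term in (9) is nonpositive by (P2), so we may take $k=1$. Let $\omega_1,\omega_2$ be proportional to $1/|1-\lambda_i|$ and have sum $1$. Then $\sum\omega_i\lambda_i=1$, and consequently
$$\sum_i\frac{\omega_i}{\lambda_i}=\Big(\sum_i\omega_i\lambda_i\Big)\Big(\sum_i\frac{\omega_i}{\lambda_i}\Big)=1+\omega_1\omega_2\frac{(\lambda_2-\lambda_1)^2}{\lambda_1\lambda_2}\le K.$$
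Since $g\le0$ on $(0,1]$, it follows from (5) that $\sum\omega_iV_{\lambda_i}(\eta)\le V_{1/K}(\eta)\le H(1/K)\le\Lambda$. □

Next consider one scenario, dispatched at $(q,p)$ by an offer $\mathbf s$ and at $(\tilde q,\tilde p)$ by an offer $\tilde{\mathbf s}$. We write
$$c=C'(q),\quad m=p-c,\quad \sigma=S'_\theta(p),\quad \zeta=m\sigma-q,\quad \Delta=R(\tilde q,\tilde p)-\Lambda R(q,p).$$
When $m>0$ and $q>0$, we also write
$$\lambda=\frac q{m\sigma},\qquad \xi=\frac{\tilde q}q,\qquad \eta=\frac{(\tilde p-c)_+}m.$$

**Lemma 5.** (i) *If $m>0$ and $q>0$, then $\Delta\le mq(\xi\eta-\Lambda)$, and*
$$\eta=0\quad\text{or}\quad g(\eta)+\lambda(\xi-1)\le0.\tag{10}$$
*In particular, $\eta\le\phi(\lambda(\xi-1))$, $\xi\eta\le U_\lambda(\xi)$, and $\xi\eta\le V_\lambda(\eta)$.*

(ii) *We have $\Delta\le0$ in each of the following cases: $\zeta=0$; $\zeta<0$ and $q=0$; $\zeta>0$ and $q=q_M$.*

*Proof.* (i) Convexity of $C$ gives $R(q,p)\ge mq$ and
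$$R(\tilde q,\tilde p)-R(q,p)\le(\tilde p-c)\tilde q-mq\le mq(\xi\eta-1).$$
These imply the bound on $\Delta$. Since $c\ge0$, (1) shows that
$$(r-c)^{1-\rho}S'_\theta(r)=(1-c/r)^{1-\rho}\,r^{1-\rho}S'_\theta(r)\quad\text{is nondecreasing for }r>c.\tag{11}$$
If $\eta>0$, then, on whichever side of $p$ the price $\tilde p$ lies,
$$q-\tilde q=\int_p^{\tilde p}S'_\theta(r)\,dr\ge m^{1-\rho}\sigma\int_p^{\tilde p}(r-c)^{\rho-1}dr=m\sigma g(\eta).$$
This is (10).

(ii) If $q=0$ and $\zeta\le0$, then $\tilde p\le p\le C'(0)$, so $R(\tilde q,\tilde p)\le0=R(q,p)$. If $q>0$ and $\zeta=0$, then $\lambda=1$. If $q=q_M$ and $\zeta>0$, then $\lambda<1$ and $\xi\le1$. In the last two cases, (i) and (P1) give $\xi\eta\le1$, and hence $\Delta\le0$. □

We now compare two scenarios, using subscripts to distinguish them.

**Lemma 6.** *Suppose that $\zeta_1>0>\zeta_2$, that $0\le u\le1$, and that one of the following holds:*

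(a) $(q_1,p_1)=(q_2,p_2)$;

(b) $q_1=q_2$, $p_1<p_2$, *and* $u=0$;

(c) $p_1=p_2$, $q_1>q_2$, *and* $u=1$.

*Then*
$$\sum_{i=1}^2\frac{(u+(1-u)\sigma_i)\,\Delta_i}{|\zeta_i|}\le0.\tag{12}$$

*Proof.* In each case, $q_1\ge q_2$ and $p_1\le p_2$, so $m_1\le m_2$. From $\zeta_1>0$ we get $m_1>0$, and then $\zeta_2<0$ gives $q_2>0$. Thus Lemma 5(i) applies to both scenarios, and $\lambda_1<1<\lambda_2$. Since $|\zeta_i|=m_i\sigma_i|1-\lambda_i|$, it suffices to prove that
$$\sum_{i=1}^2d_i\,\frac{\xi_i\eta_i-\Lambda}{|1-\lambda_i|}\le0,\qquad d_i=q_i\Big(1-u+\frac u{\sigma_i}\Big).\tag{13}$$

*Step* 1. We check the hypotheses of Lemma 4 with $k=d_2/d_1$. We have
$$\frac{\lambda_2}{\lambda_1}=\frac{q_2}{q_1}\cdot\frac{m_1\sigma_1}{m_2\sigma_2}.$$
In cases (a) and (c), this is at most $\kappa$ by (2). In case (b), the marginal cost $c$ is common to the two scenarios. By (11) and $\rho\ge0$, the function $(r-c)S'_{\theta_1}(r)$ is nondecreasing for $r>c$. Hence $m_1\sigma_1\le m_2S'_{\theta_1}(p_2)\le\kappa m_2\sigma_2$, and again $\lambda_2\le\kappa\lambda_1$.

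In case (a), $k$ lies between $1$ and $\sigma_1/\sigma_2=\lambda_2/\lambda_1$. In case (b), $k=1$. In case (c),
$$1<\frac{m_2\lambda_2}{m_1\lambda_1}=k=\frac{q_2\sigma_1}{q_1\sigma_2}\le\kappa.$$

*Step* 2. Since $\tilde{\mathbf s}$ is monotonic, either $\tilde q_1\le\tilde q_2$ or $\tilde p_1\ge\tilde p_2$. Therefore
$$\xi_1\le\xi_2\qquad\text{or}\qquad\tilde p_1\ge\tilde p_2.\tag{14}$$
Inequality (13) is immediate if both products $\xi_i\eta_i$ are at most $1$. This leaves two cases.

*Case* A. Suppose that $\xi_2\eta_2>1$. By (P1), $\xi_2<1$, and so $\eta_2>1$. Put $\xi=1-g(\eta_2)/\lambda_2$. By (10), $\xi_2\le\xi<1$, and $\xi_2\eta_2\le\xi\eta_2=U_{\lambda_2}(\xi)$.

We claim that $\xi_1\le\xi$. This is clear under the first alternative in (14). Under the second,
$$\tilde p_1-p_1\ge\tilde p_2-p_2=m_2(\eta_2-1)\ge m_1(\eta_2-1),$$
so $\eta_1\ge\eta_2>1$, and (10) gives $\xi_1\le1-g(\eta_1)/\lambda_1\le\xi$. This proves the claim. Consequently $\xi_1\eta_1\le U_{\lambda_1}(\xi_1)\le U_{\lambda_1}(\xi)$, and (13) follows from (8).

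*Case* B. Suppose that $\xi_1\eta_1>1$. By (P1), $\xi_1>1$. Put $\eta=\phi(\lambda_1(\xi_1-1))$. Then $0<\eta_1\le\eta<1$ and $\xi_1\eta_1\le\xi_1\eta=V_{\lambda_1}(\eta)$. If $\eta_2\le\eta$, then $\xi_2\eta_2\le V_{\lambda_2}(\eta)$ by (P2), and (13) follows from (9).

Under the first alternative in (14), we do have $\eta_2\le\phi(\lambda_2(\xi_2-1))\le\eta$. Under the second, in cases (a) and (b), the marginal costs agree, so $m_2\eta_2\le m_1\eta_1$ and again $\eta_2\le\eta$.

It remains to treat case (c) with $\tilde p_1\ge\tilde p_2$ and $\eta_2>\eta$. Here $d_i=m_i\lambda_i$, and both $\eta_i$ are positive. Using $\Lambda\ge1$ and the tangent bound in (P2), we see that the sum in (13) is at most
$$-m_1(\eta_1-1)+m_2(\eta_2-1)=\tilde p_2-\tilde p_1\le0.\qquad\square$$

*Proof of Theorem* 3. Fix any offer $\tilde{\mathbf s}$. For each $\theta$ and $t$, the scenario $(\theta,A_\theta(t))$ is dispatched by $\mathbf s$ at $\mathbf s(t)$. Let $\sigma$, $\zeta$, and $\Delta$ refer to this scenario. Where $x'(t)$ exists, put
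$$n=f_\theta(A_\theta(t)),\qquad \gamma=(x'(t)+y'(t)\sigma)\Delta,\qquad G(t)=\mathbb E[n\gamma].$$
The function $G$ is bounded and measurable, and the substitution $a=A_\theta(t)$ gives
$$v(\tilde{\mathbf s})-\Lambda v(\mathbf s)=\int_0^TG(t)\,dt.\tag{15}$$
We abbreviate $Z(\mathbf s(t))=\mathbb E[n\zeta]$ to $Z(t)$.

*Step* 1. We average Lemma 6 over regimes. Define
$$Z^\pm(t)=\mathbb E\big[n|\zeta|\,\mathbf 1_{\{\pm\zeta>0\}}\big],\qquad G^\pm(t)=\mathbb E\big[n\gamma\,\mathbf 1_{\{\pm\zeta>0\}}\big].$$
Then $Z=Z^+-Z^-$, and $G\le G^++G^-$ by Lemma 5(ii). Also, $G^\pm=0$ wherever $Z^\pm=0$.

Call $(t_1,t_2)$ *linked* in any of the following situations:

- $t_1=t_2$, and $x'$ exists there;
- $t_1<t_2$, and both are interior to one vertical section;
- $t_2<t_1$, and both are interior to one horizontal section.

For a linked pair, Lemma 6 applies with $u=x'(t_1)=x'(t_2)$. Multiplying (12) by $n_1|\zeta_1|n_2|\zeta_2|$ and integrating over the regimes with $\zeta_1>0>\zeta_2$, we obtain
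$$G^+(t_1)Z^-(t_2)+G^-(t_2)Z^+(t_1)\le0.\tag{16}$$
Taking $t_1=t_2$ shows that
$$G\le\frac{G^+}{Z^+}\,Z\quad\text{if }Z^+>0,\qquad G\le-\frac{G^-}{Z^-}\,Z\quad\text{if }Z^->0.\tag{17}$$
It follows that $G\le0$ almost everywhere on $\{Z=0\}$. For a linked pair with $Z(t_1)>0>Z(t_2)$, (16) and (17) give
$$\frac{G(t_1)}{|Z(t_1)|}+\frac{G(t_2)}{|Z(t_2)|}\le\frac{G^+(t_1)}{Z^+(t_1)}+\frac{G^-(t_2)}{Z^-(t_2)}\le0.\tag{18}$$

We also need two facts about the boundary. If $x(t)=q_M$ and $Z(t)>0$, then $G^+(t)\le0$ by Lemma 5(ii), and so $G(t)\le0$ by (17). If $x(t)=0$ and $Z(t)<0$, then $m<0$, so $\zeta<0$ in every regime, and Lemma 5(ii) gives $G(t)\le0$.

*Step* 2. We pair the points where $Z\ne0$ using the level sets of $w$. Since $w$ is continuously differentiable with $w'=Z$, almost every number $\ell$ is a regular value of $w$ and differs from $w_0$, $w(0)$, and $w(T)$. Such a level is attained only finitely often. The change of variables formula for Lipschitz functions [8, Chapter 3] gives
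$$\int_{\{Z\ne0\}}G(t)\,dt=\int_{\mathbb R}\ \sum_{t:\,w(t)=\ell}\frac{G(t)}{|Z(t)|}\,d\ell.\tag{19}$$
We show that the sum is nonpositive at each of these levels.

Suppose that $\ell>w_0$. Each solution of $w(t)=\ell$ is an end point of exactly one component of $\{w>\ell\}$. By stationarity, $\mathbf s$ is vertical on a neighborhood of the closure of that component. A component $(t_1,t_2)$ has $Z(t_1)>0>Z(t_2)$, so its contribution is nonpositive by (18). A component $[0,t_2)$ has $x(t_2)=0$ and $Z(t_2)<0$, while a component $(t_1,T]$ has $x(t_1)=q_M$ and $Z(t_1)>0$. These contribute nonpositive terms by the boundary facts above.

Suppose that $\ell<w_0$. Now $\mathbf s$ is horizontal on a neighborhood of the closure of each component of $\{w<\ell\}$. A component $(t_2,t_1)$ has $Z(t_2)<0<Z(t_1)$, and (18) applies again. A component $[0,t_1)$ would give a point with $p=0$ and $Z>0$, contrary to (3). A component $(t_2,T]$ would give a point with $p=p_M$ and $Z<0$, whereas $Z=0$ there by Assumption 1.

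Thus (19), and hence (15), is nonpositive. Since $\tilde{\mathbf s}$ was arbitrary, the theorem follows. □

## 4. Lower bounds

Theorem 3 uses no second order information, so one might hope to reduce its constant by using the further conditions of [3]. We show that this cannot be done.

Let $\Psi=\{0<\psi<1\}$. Consider a horizontal section at price $p_0$ from $q_l$ to $q_r$, with $w=w_0$ at its ends and $w<w_0$ in between. For such a section, the sufficient condition of [3, Theorem 6] is
$$\int_{q_l}^{q_r}Z_p(q,p_0)\,dq>Z(q_r,p_0)-Z(q_l,p_0).\tag{20}$$
As in the example of [3], we apply the conditions to the part of the offer that lies in $\Psi$.

**Theorem 7.** *Let $0\le\rho\le1$, $\kappa>1$, and $\epsilon>0$. There are two markets in $\mathcal M(\rho,\kappa)$, with the same $q_M$ and $p_M$, and an offer $\mathbf s$ with $v(\mathbf s)>0$, such that the following hold:*

(i) *both markets have $R=pq$, two regimes, infinitely differentiable data, and a demand shock independent of the regime;*

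(ii) *their market distribution functions agree on a neighborhood of $\mathbf s$;*

(iii) *in the first market, $v^*\ge(\Lambda_\rho(\kappa)-\epsilon)\,v(\mathbf s)$;*

(iv) *in the second market, $\mathbf s$ is globally optimal;*

(v) *in both markets, $\mathbf s$ is locally optimal, and its part in $\Psi$ is a single horizontal section of the kind just described, satisfying* (20).

*When $\rho=1$, the functions $S_\theta$ in the first market are affine.*

*Proof.* Let $(\alpha_*,\xi)$ attain the maximum in (4). By (5) and (P3), this maximum exceeds $1$, so $0<\alpha_*<1$ and $0<\xi<1$. Put $\lambda_1=\lambda(\alpha_*)$ and $\lambda_2=\kappa\lambda_1$. Then
$$\lambda_1<1<\lambda_2,\qquad \frac{1-\alpha_*}{\lambda_1}+\frac{\alpha_*}{\lambda_2}=1.\tag{21}$$

*Step* 1. We construct the first market. Choose a smooth nondecreasing function $\tau$ with $\tau(p)=p$ near $0$ and $\tau(p)=1$ for $p\ge1/2$. Define $S$ by
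$$S(1)=0,\qquad S'(p)=(\tau(p)/p)^{1-\rho}.$$
Then $S$ is smooth on $[0,\infty)$, has positive derivative, satisfies (1), and equals $g$ on $[1/2,\infty)$. For small $\delta>0$, let
$$S_1=S/\lambda_1-2\delta,\qquad S_2=S/\lambda_2+2\delta.$$
The shock has a smooth density that is symmetric about $1$ and positive exactly on $(1-\delta,1+\delta)$. Take $q_M=2$, and take $p_M$ with $g(p_M)\ge2\lambda_2$. Regime 2 has probability $\alpha$, where
$$(1-\alpha)\Big(\frac1{\lambda_1}-1-2\delta\Big)+\alpha\Big(\frac1{\lambda_2}-1+2\delta\Big)=0.\tag{22}$$
By (21), $\alpha\to\alpha_*$ as $\delta\to0$. For small $\delta$, this market satisfies Assumption 1 and belongs to $\mathcal M(\rho,\kappa)$.

Let $\mathbf s$ offer the whole capacity at price $1$, so that it joins $(0,0)$, $(0,1)$, $(2,1)$, and $(2,p_M)$. The dispatched quantity is $a+2\delta$ in regime 1 and $a-2\delta$ in regime 2. Hence $v(\mathbf s)=1+O(\delta)$. At the dispatch point, $\zeta=1/\lambda_i-q$. For small $\delta$, this is positive throughout regime 1 and negative throughout regime 2. By (22), its mean over all scenarios is zero.

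Now consider the offer joining $(0,0)$, $(\xi,0)$, $(\xi,p_M)$, and $(2,p_M)$. In regime $i$, it sells $\xi$ at the price $\phi(\lambda_i(\xi-1))+O(\delta)$. Its value therefore tends to $\Lambda_\rho(\kappa)$ as $\delta\to0$. We fix $\delta$ small enough that (iii) holds.

*Step* 2. We construct the second market by changing $S_2$ at prices above $1$. Choose $h>0$ with
$$g(1+2h)\Big(\frac1{\lambda_1}-\frac1{\lambda_2}\Big)<2\delta.$$
Let $\chi$ be smooth and nondecreasing, equal to $1/\lambda_2$ for $p\le1+h$ and to $1/\lambda_1$ for $p\ge1+2h$. Replace $S_2$ by the function $\hat S_2$ with $\hat S_2(1)=2\delta$ and $\hat S_2'=\chi S'$. Assumption 1, (1), and (2) still hold. The two distribution functions agree for $p\le1+h$, and both equal $1$ near the last section of $\mathbf s$. This gives (i) and (ii).

The choice of $h$ ensures that $\hat S_2-S_1>2\delta$ at every price. Any two possible shocks differ by at most $2\delta$, so every residual demand curve of regime 2 now lies to the left of every curve of regime 1. An arbitrary offer $\tilde{\mathbf s}$ therefore meets the curves of regime 2 first. Hence there is a price $p^*$ such that its dispatch price satisfies $\tilde p\le p^*$ in regime 2 and $\tilde p\ge p^*$ in regime 1.

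Apply Lemma 5(i) and (P2), with $c=0$ and $m=1$. In each scenario we obtain
$$\tilde q\tilde p-q\le-\zeta(\tilde p-1)\le-\zeta(p^*-1),$$
where the second inequality uses the sign of $\zeta$ in each regime. Taking expectations gives $v(\tilde{\mathbf s})\le v(\mathbf s)$, which proves (iv).

*Step* 3. By (ii), offers close to $\mathbf s$ have the same value in the two markets. Thus $\mathbf s$ is locally optimal in both. Its part in $\Psi$ is the section $1-3\delta<q<1+3\delta$ at price $1$. Along this section, $w$ decreases strictly from $0$ until $q=1-\delta$, is constant until $q=1+\delta$, and then increases strictly. It returns to $0$ by (22).

Both $Z$ and $Z_p$ vanish at the ends of this section and on the rest of the line $p=1$. For $p$ near $1$, the value of offering all capacity at price $p$ is $W(p)=p\,\mathbb E[a-S_i(p)]$, and (3) gives $W'(p)=-\int_0^2Z(q,p)\,dq$. Therefore
$$\int_{1-3\delta}^{1+3\delta}Z_p(q,1)\,dq=-W''(1)=(1+\rho)\Big(\frac{1-\alpha}{\lambda_1}+\frac\alpha{\lambda_2}\Big)>0.$$
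This is (20), and (v) follows. □

To state the consequence, call a condition on an offer *local* if, for given $R$, $q_M$, and $p_M$, it gives the same verdict in any two markets whose distribution functions agree near the offer. This includes all conditions formed from derivatives of $Z$ of any order and their integrals along the offer. It also includes local optimality itself.

**Corollary 8.** *Let $0\le\rho\le1$ and $\kappa>1$. Suppose that a local condition holds at every globally optimal offer in every smooth market in $\mathcal M(\rho,\kappa)$. Then, within this class, it accepts offers with $v^*/v(\mathbf s)$ arbitrarily close to $\Lambda_\rho(\kappa)$. The supremum of this ratio over stationary offers of positive value, and also over locally optimal offers of positive value, is exactly $\Lambda_\rho(\kappa)$.*

*Proof.* The condition accepts the offer of Theorem 7 in the second market, and hence also in the first. The assertions now follow from Theorem 7(iii) and (v), Lemma 1, and Theorem 3. □

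When $\kappa=1$ and $\rho\ge0$, we have $\Lambda_\rho(1)=1$, so every stationary offer is globally optimal. Our last result shows that the restriction $\rho\ge0$ cannot be relaxed, even in this case.

**Theorem 9.** *For every $\rho<0$ and every $N>0$, there is a market in $\mathcal M(\rho,1)$, with one regime and $R=pq$, which has a locally optimal offer $\mathbf s$ satisfying $v^*>Nv(\mathbf s)>0$.*

*Proof.* Choose $r\in(0,1)$ with $r\le-\rho$, and let $L>(r/4)^{-1/r}$. Set $S(p)=-p^{-r}/r$ on $[1/2,L]$, and extend $S$ along its tangent lines on both sides. Then $p^{1+r}S'(p)$ is nondecreasing, so (1) holds. Take $q_M=2$, and take $p_M$ with $S(p_M)\ge1$.

As long as the price lies in $[1/2,L]$, the price and profit from selling $q$ under the shock $a$ are
$$P(a,q)=(r(q-a))^{-1/r},\qquad \pi(a,q)=qP(a,q).$$
We have
$$\pi_q(a,q)=P(a,q)\Big(1-\frac q{r(q-a)}\Big).$$
Put $a_*=1-1/r<0$. Then $\pi_q(a,1)$ is positive for $a<a_*$ and negative for $a_*<a<1$. Also, $P(a_*,1)=1$ and $\pi_{qq}(a_*,1)=r-1<0$.

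Let the density of $a$ be $(1-\alpha)f^{(1)}+\alpha f^{(2)}$. Here $f^{(1)}$ is a smooth density supported in $[a_*-2\delta,a_*-\delta]$, and $f^{(2)}$ is a fixed smooth density supported in $[1/2,3/4]$. Choose $\alpha\in(0,1)$ so that $\mathbb E\,\pi_q(a,1)=0$. Then $\alpha\to0$ as $\delta\to0$. We may thus fix $\delta$, independently of $L$, so that $\mathbb E\,\pi_{qq}(a,1)<0$ and $1/2<P(a,1)<L$ for $a_*-2\delta\le a\le3/4$. Assumption 1 then holds.

Let $\mathbf s$ join $(0,0)$, $(1,0)$, $(1,p_M)$, and $(2,p_M)$. For a nearby offer $\tilde{\mathbf s}$, the dispatched quantity $\tilde q(a)$ is nondecreasing and is uniformly close to $1$ on $[a_*-2\delta,3/4]$. On the support of $f^{(1)}$, we have $\tilde q(a)\le\tilde q(0)$, and $\pi(a,\cdot)$ is increasing near $1$. On the support of $f^{(2)}$, both statements are reversed. Hence
$$v(\tilde{\mathbf s})\le\mathbb E\,\pi(a,\tilde q(0))\le\mathbb E\,\pi(a,1)=v(\mathbf s),$$
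since $q=1$ is a local maximum of $\mathbb E\,\pi(a,q)$. So $\mathbf s$ is locally optimal.

Finally, move the vertical section to $q=1/2$. When $a\ge1/2$, the clearing price satisfies $S(p)=a-1/2\ge0>S(L)$, and so $p>L$. Thus $v^*\ge\alpha L/2$. Neither $\alpha$ nor $v(\mathbf s)$ depends on $L$, and the result follows on taking $L$ large. □

## 5. An example

To illustrate the construction in Theorem 7, take $\rho=1$ and $\kappa=4$. The maximum in (4) has $\alpha_*=1/2$. In the limit $\delta\to0$, there are two equally likely residual demand curves,
$$p=1-\tfrac58(q-1)\qquad\text{and}\qquad p=1-\tfrac52(q-1),$$
which cross at $(1,1)$.

A fixed price $p$ near $1$ earns $p(2-p)$, with maximum $1$ at $p=1$. A fixed quantity $q\le1$ earns $q(41-25q)/16$, with maximum $1681/1600=\Lambda_1(4)$ at $q=0.82$. The extremal loss thus arises from setting a price when one should set a quantity, a choice studied by Weitzman [13] and by Klemperer and Meyer [10].

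The shifts by $\pm2\delta$ move the crossings of the curves slightly above the price $1$. An offer must reach this region before it can benefit from turning vertical, which is why the fixed price is locally optimal. The neighborhood in which it is optimal shrinks with $\delta$. In the second market, the steep curves bend before they reach the others, so the better offer disappears without any change near the original one.

A generator that knew the regime in advance would earn $(H(5/8)+H(5/2))/2=1.140625$ here. Comparing each scenario separately with its own optimum would therefore not give the sharp constant. For $\kappa$ near $1$, that comparison gives a loss of order $(\kappa-1)^2$, and it is the monotonicity of the competing offer that reduces this to order $(\kappa-1)^4$.

The table below gives the exact guarantee (6) for convex competing supply, rounded to the digits shown.

| $\kappa$ | $1.5$ | $2$ | $4$ | $10$ |
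|---|---|---|---|---|
| $\Lambda_1(\kappa)$ | $1.00042$ | $1.00347$ | $1.05063$ | $1.33889$ |
| Guaranteed share of $v^*$ | $99.96\%$ | $99.65\%$ | $95.18\%$ | $74.69\%$ |

When slopes are known to within a factor of two, any offer satisfying the first order conditions is very nearly optimal. When they are known only to within a factor of ten, an offer can satisfy every local necessary condition and still forgo a quarter of the available profit.

## REFERENCES

[1] E. J. Anderson and A. B. Philpott, *Optimal offer construction in electricity markets*, Math. Oper. Res., 27 (2002), pp. 82–100.

[2] E. J. Anderson and A. B. Philpott, *Using supply functions for offering generation into an electricity market*, Oper. Res., 50 (2002), pp. 477–489.

[3] E. J. Anderson and H. Xu, *Necessary and sufficient conditions for optimal offers in electricity markets*, SIAM J. Control Optim., 41 (2002), pp. 1212–1228.

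[4] A. Araujo, C. Parra, and S. Vieira, *Monotone Allocations without Single-Crossing: When to Bunch and When to Jump*, preprint, arXiv:2608.19474, 2026.

[5] V. Arya, N. Garg, R. Khandekar, A. Meyerson, K. Munagala, and V. Pandit, *Local search heuristics for k-median and facility location problems*, SIAM J. Comput., 33 (2004), pp. 544–562.

[6] V. Augias, *Ironing without Concavity*, preprint, arXiv:2612.15823, 2026.

[7] A. Caplin and B. Nalebuff, *Aggregation and imperfect competition: On the existence of equilibrium*, Econometrica, 59 (1991), pp. 25–59.

[8] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, Boca Raton, FL, 1992.

[9] H. Hassani, M. Soltanolkotabi, and A. Karbasi, *Gradient methods for submodular maximization*, in Advances in Neural Information Processing Systems 30, 2017.

[10] P. D. Klemperer and M. A. Meyer, *Price competition vs. quantity competition: The role of uncertainty*, RAND J. Econom., 17 (1986), pp. 618–638.

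[11] P. D. Klemperer and M. A. Meyer, *Supply function equilibria in oligopoly under uncertainty*, Econometrica, 57 (1989), pp. 1243–1277.

[12] J. Toikka, *Ironing without control*, J. Econom. Theory, 146 (2011), pp. 2510–2526.

[13] M. L. Weitzman, *Prices vs. quantities*, Rev. Econom. Stud., 41 (1974), pp. 477–491.
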